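\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathsf E}
\newcommand{\bj}{\mathbf j}
\newcommand{\bl}{\mathbf l}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{The Degree of Submodular Boolean Polynomials
Representing Multi-Label Energy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy functions with ordered labels are often minimized by writing
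each label as a sum of ordered Boolean variables. In Zalesky's
expansion an interaction of $m$ labels becomes a Boolean polynomial of
degree at most $m$, which is passed to algorithms that require
submodularity. For $m=2$ a submodular energy always gives a submodular
polynomial. For $m\ge3$ it need not. We ask what degree it takes to
keep submodularity.

For labels $0,\dots,k$ the worst-case degree is $\Theta(m\log k)$ for
every $m\ge3$, with absolute constants. The upper bound is an explicit
construction based on binary search, and the energy
$\min(j_1+\dots+j_m,c)$ already requires this order. For $m\ge4$ the
answer stays $\Theta(m\log k)$ when arbitrarily many auxiliary variables
are allowed. Hence no fixed degree suffices for the submodular energies
of four variables. We also find how strong the pair interactions must be
to reduce the degree for an alternating term.
\end{abstract}

\section{Introduction}

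Graph cuts and most algorithms of submodular minimization work with
Boolean variables, while the variables of a Gibbs energy usually take
many values. The standard way to connect the two is to replace a label
$j\in\{0,\dots,k\}$ by $k$ ordered bits whose sum is $j$. This is enough
for pair interactions. Ishikawa \cite{I} for convex priors, and
Schlesinger and Flach \cite{SF} in general, showed that a submodular
pairwise energy becomes a submodular quadratic polynomial, whatever the
number of labels.

Zalesky \cite{Z} wrote down the corresponding polynomial for interactions
of any order $m$. Its degree is at most $m$, and he developed
minimization methods for the case when it is submodular. But for
$m\ge3$ submodularity of the energy does not imply that case, because
the polynomial must also behave well at the unordered Boolean vectors,
which encode no label. One can repair this by rounding an unordered vector
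to an ordered one and adding a penalty, as in the treatment of ring
families by Schrijver \cite{Sch} and in the multi-label algorithms of
\cite{AM,Sh}. The usual rounding reads all $k$ bits of each label and gives
polynomials of degree up to $mk$. Ramalingam, Kohli, Alahari and Torr
\cite{RKAT} reduce a subclass of higher order multi-label energies to
quadratic polynomials with auxiliary variables.

The closest negative result is that of \v Zivn\'y, Cohen and Jeavons
\cite{ZCJ}. Some submodular function of four Boolean variables has no
quadratic submodular representation, even with auxiliary variables. By
\cite{BM} it has no cubic one either, but of course it has one of degree
four. Iwamasa \cite{Iw} studies representations through more general
encodings, either by graphs or by submodular functions of unrestricted
degree. We have not found earlier work on the degree as a function of the
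number of labels.

We determine this degree up to an absolute factor. Let $D(m,k)$ be the
least $d$ such that every submodular function on $\{0,\dots,k\}^m$ is
represented by a submodular Boolean polynomial of degree at most $d$, and
let $D^*(m,k)$ be the same number when auxiliary variables are allowed.
We have $D(2,k)=2$ for all $k$. In contrast, with logarithms to base $2$,
\begin{align}
\frac1{11}\Big\lfloor\frac{m-1}2\Big\rfloor\lfloor\log k\rfloor
&\le D(m,k)\le m\lceil\log(k+1)\rceil &&(m\ge3,\ k\ge2),\label{e:main1}\\
\frac1{11}\Big\lfloor\frac{m-2}2\Big\rfloor\lfloor\log (k-2)\rfloor
&\le D^*(m,k)\le m\lceil\log(k+1)\rceil &&(m\ge4,\ k\ge4).\label{e:main2}
\end{align}
The lower bounds only assume that the polynomial is submodular as a whole.
It need not be a sum of submodular terms with few variables.

The logarithm has the same origin on both sides. Binary search is a
monotone function of its input even when the input is not sorted, and this
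gives the upper bound (Section~\ref{s:up}). Conversely, the second
differences of any submodular representation of a truncated sum form a
bounded polynomial that searches ordered lists, and such a polynomial must
have large degree (Sections~\ref{s:bd} and~\ref{s:low}). Finally, two more
variables with at most five labels each can be attached so that all
auxiliary variables become useless (Section~\ref{s:aux}).

\section{Representation of Submodular Functions by Binary Search}
\label{s:up}

Let $\NN_k=\{0,\dots,k\}$. A \emph{box} is a product of finite intervals
of integers. We write $|\bj|$ for the sum of the coordinates of $\bj$,
$\be_\mu$ for the unit vectors, $[\,\cdot\,]$ for the indicator of a
condition, and $\Delta_\mu V(\bj)=V(\bj)-V(\bj-\be_\mu)$. A function $V$ on
a box is \emph{submodular} if
$V(\bp\wedge\bq)+V(\bp\vee\bq)\le V(\bp)+V(\bq)$ for all $\bp,\bq$. This is
equivalent to $\Delta_\mu\Delta_\nu V\le0$ for all $\mu\ne\nu$ \cite{T}.
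Boolean polynomials are always taken multilinear.

The label $j\in\NN_k$ is encoded by the \emph{ordered} vector
$u(j)\in\{0,1\}^k$, which has $j$ ones followed by $k-j$ zeros. Put
$\bu(\bj)=(u(j_1),\dots,u(j_m))$. A general Boolean vector is written as
$\bx=(x_1,\dots,x_m)$ with \emph{blocks}
$x_\mu=(x_\mu(1),\dots,x_\mu(k))$. The same notation is used when the
variables have different numbers of labels.

The expansion $\widetilde P_V$ of \cite[Proposition 1]{Z} is the unique
polynomial that satisfies $\widetilde P_V(\bu(\bj))=V(\bj)$ and has at most
one variable of each block in each monomial. Consider first the
submodular function $V=\min(j_1+j_2+j_3,2)$ on $\NN_2^3$. Here
$\Delta_1\Delta_2V(1,1,j_3)=-[j_3=1]$, so the mixed difference of
$\widetilde P_V$ in the variables $x_1(1),x_2(1)$ equals $x_3(2)-x_3(1)$.
It is positive at $x_3=(0,1)$. Penalty terms that involve one block each do
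not change this difference, so a different polynomial is needed.

\begin{dfn}\label{d:rep}
A \emph{representation} of $V$ is a submodular Boolean polynomial
$F(\bx,\bz)$ such that
\[
V(\bj)=\min_{\bz}F(\bu(\bj),\bz)\qquad\text{for all }\bj .
\]
The coordinates of $\bz$ are called \emph{auxiliary variables}. The least
degree of a representation is denoted by $d^*(V)$, and the least degree of
a representation without auxiliary variables by $d(V)$. The maxima of
these numbers over submodular $V:\NN_k^m\to\mathbb R$ are $D^*(m,k)$ and
$D(m,k)$.
\end{dfn}

Replacing a Boolean variable by a constant or by another variable
preserves submodularity and does not raise the degree. Therefore $d$ and
$d^*$ do not increase when $V$ is restricted to a smaller box. For the same
reason nothing is gained by encoding the labels with another increasing
chain of Boolean vectors.

\begin{thm}\label{t:up}
Let $V:\NN_k^n\to\mathbb R$ be submodular and be a sum of terms that depend
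on at most $m$ variables each, $m\ge2$. Then $V$ has a representation $F$
without auxiliary variables of degree at most $m\lceil\log(k+1)\rceil$. The
minimizers of $F$ are exactly the vectors $\bu(\bj)$ with $\bj$ a minimizer
of $V$.
\end{thm}

\begin{proof}
Define $\beta:\{0,1\}^k\to\NN_k$ by binary search. Start with $p=0$, $q=k$.
While $p<q$, read $x(l)$ for $l=\lceil(p+q)/2\rceil$, and set $p=l$ if
$x(l)=1$ and $q=l-1$ otherwise. The result $\beta(x)$ is the final value of
$p$. At most $\lceil\log(k+1)\rceil$ bits are read, and $\beta(u(j))=j$.

The map $\beta$ is nondecreasing on the whole cube. Indeed, let $x\le x'$.
If the two searches ever get different answers, then at the first such
moment $x(l)=0$ and $x'(l)=1$, so $\beta(x)<l\le\beta(x')$.

Take $C>2(\max V-\min V)$ and put
\begin{equation}\label{e:F}
F(\bx)=V\big(\beta(x_1),\dots,\beta(x_n)\big)
+C\sum_{\mu=1}^n\ \sum_{l<l'}\big(1-x_\mu(l)\big)x_\mu(l').
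\end{equation}
For two variables of different blocks, the mixed difference of $F$ is a
mixed difference of $V$ over a possibly degenerate rectangle. It is
nonpositive because $\beta$ is nondecreasing. For two variables of the same
block it is at most $2(\max V-\min V)-C<0$. Thus $F$ is submodular. The
double sum vanishes on ordered vectors and is positive elsewhere, which
gives $F(\bu(\bj))=V(\bj)$ and the statement about minimizers.

As for any decision tree \cite{NS}, the indicator $[\beta(x)=j]$ is the
product of the factors $x(l)$ or $1-x(l)$ along the search path of $j$. A
term of $V$ becomes a linear combination of products of at most $m$ such
indicators. This bounds the degree.
\end{proof}

Each indicator has at most $2k$ monomials, so a term of $V$ contributes at
most $(2k(k+1))^m$ monomials to (\ref{e:F}). For fixed $m$ the
representation can therefore be computed in polynomial time.

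\section{Bounded Boolean Polynomials on Ordered Vectors}\label{s:bd}

The lower bounds use the fact that a polynomial of small degree cannot
alternate along the ordered vectors and stay small on the rest of the cube.
For one block this is a question about the approximate degree of ordered
search in a list of length $K$. For a related predicate of the position,
Buhrman and de Wolf \cite{BW} proved the bound $\Omega(\sqrt{\log K})$ and
Bun and Voronova \cite{BV} the bound $\Omega(\log K/(\log\log K)^2)$. We
need the exact order and many blocks at once, and we prove the required
inequality directly.

Let $Q$ be a Boolean polynomial of degree at most $d$ in $r$ blocks of
length $K$, and let $\|Q\|$ be the maximum of $|Q|$ on $\{0,1\}^{rK}$. By
multilinearity $|Q|\le\|Q\|$ on $[0,1]^{rK}$. For
$\bl\in\{1,\dots,K\}^r$ let $\partial_\bl Q$ be the mixed derivative of $Q$
in $x_1(l_1),\dots,x_r(l_r)$.

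\begin{lem}\label{l:der}
Let $\bX\in[0,1]^{rK}$, and let $v_1,\dots,v_r\in\mathbb R^K$ satisfy
$v_\mu(l)=0$ whenever $X_\mu(l)\ne\frac12$. Then
\[
\Big|\sum_{\bl}v_1(l_1)\cdots v_r(l_r)\,\partial_\bl Q(\bX)\Big|
\le2^r\big(\tfrac52\big)^d\,\|Q\|\prod_{\mu=1}^r\|v_\mu\|_\infty .
\]
\end{lem}

\begin{proof}
We may assume $\|v_\mu\|_\infty=1$. The polynomial
\[
R(t_1,\dots,t_r)=Q\big(X_1+\tfrac12t_1v_1,\dots,X_r+\tfrac12t_rv_r\big)
\]
is bounded by $\|Q\|$ on $[-1,1]^r$, and the sum to be estimated is $2^r$
times its coefficient of $t_1\cdots t_r$. For independent uniform signs
$\varepsilon_\mu$ put
$\rho(\tau)=\EE\,\varepsilon_1\cdots\varepsilon_r
R(\tau\varepsilon_1,\dots,\tau\varepsilon_r)$. Only monomials with all
exponents odd survive the averaging. So the coefficient in question is the
coefficient of $\tau^r$ in $\rho$.

We have $\deg\rho\le d$ and $|\rho|\le\|Q\|$ on $[-1,1]$. The maximum
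principle gives Bernstein's classical estimate
$|\rho(\frac12(\zeta+\zeta^{-1}))|\le|\zeta|^d\|Q\|$ for complex
$|\zeta|\ge1$. If $\tau=\frac12(\zeta+\zeta^{-1})$ has modulus $1$, then
$|\zeta|\le1+\sqrt2<\frac52$. By Cauchy's inequality every coefficient of
$\rho$ is at most $(\frac52)^d\|Q\|$ in modulus.
\end{proof}

\begin{prop}\label{p:alt}
Let $K=2^h$ with $h\ge1$, and put $H=rh$. Suppose that
$Q(\bu(\bj))=(-1)^{|\bj|}$ for all $\bj\in\NN_K^r$. Then for every real
$N\ge2$
\begin{equation}\label{e:alt}
2^H\le\big(\tfrac52N^2\big)^d\Big(1+\frac2N\Big)^H\|Q\| .
\end{equation}
In particular, $\|Q\|\le1$ implies $d\ge H/11$.
\end{prop}

\begin{proof}
The hypothesis gives
\begin{equation}\label{e:dl}
\partial_\bl Q(\bu(\bl))=2^r(-1)^{|\bl|}.
\end{equation}
These derivatives are taken at different points. We shall express all of
them through derivatives at one random point $\bX$.

Place the variables of each block, from left to right, at the leaves of a
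complete binary tree of depth $h$. The $r$ roots are \emph{alive}. Each
alive internal node independently keeps alive only its left child, only its
right child, or both, with probabilities $\frac1{N+1}$, $\frac1{N+1}$,
$\frac{N-1}{N+1}$. All other nodes are \emph{dead}. If an alive node has a
dead left child, set $\bX$ equal to $1$ on all leaves of that child's
subtree. If it has a dead right child, set $\bX$ equal to $0$ there. On
alive leaves set $\bX$ equal to $\frac12$.

Fix $\bl$, and let $A_\bl$ be the event that the leaf $l_\mu$ of the
$\mu$th tree is alive for every $\mu$. Its probability is
$(\frac N{N+1})^H$. The remaining leaves are partitioned among $H$
\emph{side subtrees}. The side subtree $e=(\mu,i)$, $1\le i\le h$, is rooted
at the sibling of the node of depth $i$ on the path to $l_\mu$. Given
$A_\bl$, the side subtrees are independent, and the root of each is dead
with probability $1/N$. When it is dead, $\bX$ agrees with $\bu(\bl)$ on
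that subtree. Put
\[
\eta_e(\bl)=N\,[\text{the root of $e$ is dead}]-1,\qquad
\eta_S(\bl)=\prod_{e\in S}\eta_e(\bl).
\]
Given $A_\bl$, each $\eta_e(\bl)$ has mean zero.

A monomial $M$ of $\partial_\bl Q$ contains no variable $x_\mu(l_\mu)$. So
$M=\prod_{e\in J}M_e$, where $|J|\le d$ and $M_e$ is a monomial in the
variables of the side subtree $e$. If $S\not\subset J$, independence gives
$\EE(\eta_S(\bl)M(\bX)\mid A_\bl)=0$. Hence
\[
\sum_{|S|\le d}\EE\big(\eta_S(\bl)M(\bX)\mid A_\bl\big)
=\prod_{e\in J}\EE\big((1+\eta_e(\bl))M_e(\bX)\mid A_\bl\big)
=M(\bu(\bl)).
\]
By linearity the same identity holds for $\partial_\bl Q$. Multiply it by
$(-1)^{|\bl|}$, sum over $\bl$ and use (\ref{e:dl}):
\begin{equation}\label{e:sum}
2^r2^H=\Big(\frac{N+1}N\Big)^H\sum_{|S|\le d}\EE\sum_\bl
(-1)^{|\bl|}\,[A_\bl]\,\eta_S(\bl)\,\partial_\bl Q(\bX).
\end{equation}
Here $S$ runs over subsets of $\{1,\dots,r\}\times\{1,\dots,h\}$.

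Fix $S$ and an outcome of the process. Since $\eta_{(\mu,i)}(\bl)$ depends
on $\bl$ only through $l_\mu$, the weight
$(-1)^{|\bl|}[A_\bl]\eta_S(\bl)$ factors as $v_1(l_1)\cdots v_r(l_r)$. The
vectors $v_\mu$ are supported on alive leaves, and
$\prod_\mu\|v_\mu\|_\infty\le(N-1)^{|S|}$. By Lemma~\ref{l:der} the inner
sum in (\ref{e:sum}) is at most $2^r(\frac52)^d(N-1)^{|S|}\|Q\|$. Together
with
\[
\sum_{|S|\le d}(N-1)^{|S|}\le N^{2d}\sum_S(N+1)^{-|S|}
=N^{2d}\Big(\frac{N+2}{N+1}\Big)^H
\]
this proves (\ref{e:alt}). For $\|Q\|\le1$ and $N=8$ we get
$1.6^H\le160^d$, and $1.6^{11}>160$.
\end{proof}

\section{Representations without Auxiliary Variables}\label{s:low}

Definition~\ref{d:rep} puts no bound on a representation at unordered
vectors. In this section the bound needed for Proposition~\ref{p:alt} is
derived from submodularity.

\subsection{Truncated sums}

For $r\ge1$ and $K\ge2$ let
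\[
T_{r,K}(\bj,b)=\min\big(|\bj|+b,\ rK\big),\qquad
\bj\in\NN_K^{2r},\quad b\in\{0,1\}.
\]
This is a concave function of the sum of the variables, so it is
submodular.

\begin{thm}\label{t:hinge}
$d(T_{r,K})\ge\frac1{11}\,r\lfloor\log K\rfloor$.
\end{thm}

\begin{proof}
Let $F(\bx,\mathbf y,b)$ be a representation without auxiliary variables,
where $\bx$ consists of the first $r$ blocks and $\mathbf y$ of the next
$r$. Choose a chain $\mathbf i_0<\dots<\mathbf i_{rK}$ in $\NN_K^r$ with
$|\mathbf i_a|=a$, and put
\[
g_a(\bx)=F(\bx,\bu(\mathbf i_a),1)-F(\bx,\bu(\mathbf i_a),0),
\qquad0\le a\le rK .
\]
For $\bj\in\NN_K^r$ we have $g_a(\bu(\bj))=[\,|\bj|+a<rK\,]$. By
submodularity $g_a(\bx)$ is nonincreasing both in $a$ and in $\bx$. The
vectors $\mathbf0$ and $\mathbf1$ are ordered, so for every Boolean $\bx$
\[
0\le g_a(\mathbf1)\le g_a(\bx)\le g_a(\mathbf0)\le1 .
\]
Put $g_{-1}=1$ and $\alpha_a=g_{a-1}-g_a$ for $0\le a\le rK$. On the whole
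cube the polynomials $\alpha_a$ are nonnegative and have sum at most $1$.
On ordered vectors $\alpha_a(\bu(\bj))=[\,|\bj|+a=rK\,]$. Therefore
\[
Q=\sum_{a=0}^{rK}(-1)^{rK-a}\alpha_a
\]
satisfies $\|Q\|\le1$, $Q(\bu(\bj))=(-1)^{|\bj|}$ and $\deg Q\le\deg F$.
Let $h=\lfloor\log K\rfloor$, set $x_\mu(l)=0$ for $l>2^h$, and apply
Proposition~\ref{p:alt}.
\end{proof}

For $r=\lfloor(m-1)/2\rfloor$ the function $T_{r,k}$ is a restriction of
$\min(j_1+\dots+j_m,rk)$. Theorems~\ref{t:up} and~\ref{t:hinge} thus prove
(\ref{e:main1}).

\subsection{Terms accompanied by pair interactions}

In \cite{Z} a positive monomial is made submodular by adding negative
quadratic terms. The same can be done with labels, and one might expect a
moderate amount of pair interaction to bring the degree down to a constant.
The following example shows that almost as much is needed as for the
polynomial $\widetilde P_V$ itself. Let $m\ge3$, $k=2^h\ge2$, and
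\[
V_\lambda(\bj)=(-1)^{|\bj|}-\lambda\sum_{\mu<\nu}j_\mu j_\nu,
\qquad\bj\in\NN_k^m .
\]
The mixed differences equal $\pm4-\lambda$, so $V_\lambda$ is submodular
exactly when $\lambda\ge4$.

\begin{thm}\label{t:thr}
a) The polynomial $\widetilde P_{V_\lambda}$, which has degree $m$, is
submodular if and only if $\lambda\ge4(k+1)^{m-2}$.

b) Let $\lambda\ge4$ and $H=(m-2)\log k$. If $d(V_\lambda)\le d\le H$, then
\[
\lambda\ge\frac4{m-1}\,k^{m-2}\Big(\frac d{6H}\Big)^{2d}.
\]
\end{thm}

\begin{proof}
a) With $\pi(x)=1+2\sum_l(-1)^lx(l)$ we have
$\widetilde P_{V_\lambda}=\prod_\mu\pi(x_\mu)
-\lambda\sum_{\mu<\nu}|x_\mu||x_\nu|$. Mixed differences inside a block
vanish. Between the blocks $\mu$ and $\nu$ they equal
$\pm4\prod_{\kappa\ne\mu,\nu}\pi(x_\kappa)-\lambda$, and both signs occur.
It remains to note that $\max|\pi|=k+1$.

b) Let $F$ be a representation of degree at most $d$ without auxiliary
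variables, and let $\bx$ consist of the first $m-2$ blocks. Put
\[
g_a(\bx)=F(\bx,u(a),u(1))-F(\bx,u(a),u(0)),\qquad0\le a\le k,
\]
and $\alpha_a=g_{a-1}-g_a$ for $1\le a\le k$. At an ordered $\bx$ with
$|\bx|=s$ we have $g_a=-2(-1)^{s+a}-\lambda(s+a)$ and
$\alpha_a=\lambda+4(-1)^{s+a}$. For any Boolean $\bx$, submodularity gives
$\alpha_a(\bx)\ge0$ and, since $k$ is even,
\[
\sum_a\alpha_a(\bx)\le g_0(\mathbf0)-g_k(\mathbf1)=\lambda(m-1)k .
\]
Thus $Q=\frac1{4k}\sum_a(-1)^a\alpha_a$ equals $(-1)^s$ on ordered vectors,
and $\|Q\|\le\lambda(m-1)/4$. Inequality (\ref{e:alt}) with $N=2H/d$ gives
$k^{m-2}\le(10eH^2/d^2)^d\|Q\|$, and $10e<36$.
\end{proof}

Fix $m$ and $\varepsilon>0$ and let $k$ grow. By Theorems~\ref{t:up}
and~\ref{t:thr}, $d(V_\lambda)=\Theta(\log k)$ throughout the range
$4\le\lambda\le k^{m-2-\varepsilon}$, whereas degree $m$ suffices from
$\lambda=4(k+1)^{m-2}$ on.

\section{Representations with Auxiliary Variables}\label{s:aux}

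One auxiliary variable makes a truncated sum quadratic, because
$\min(|\bx|,c)=\min_z\big(cz+(1-z)|\bx|\big)$. We now embed $T_{r,k-2}$ in
an energy for which no such device is possible.

\subsection{Tight pairs}

Call a pair of points $\bp,\bq$ of a box \emph{tight} for $V$ if
$V(\bp\wedge\bq)+V(\bp\vee\bq)=V(\bp)+V(\bq)$. Comparable points always
form a tight pair. Let $F$ be a representation of $V$, and let $\cM(\bp)$
be the set of minimizers of $F(\bu(\bp),\cdot\,)$. For comparable points the
next lemma is the known monotonicity of minimizers (see \cite{T} and
\cite[Theorem 6]{Z}).

\begin{lem}\label{l:tight}
If $\bp,\bq$ is a tight pair, $\bz\in\cM(\bp)$ and $\bz'\in\cM(\bq)$, then
$\bz\wedge\bz'\in\cM(\bp\wedge\bq)$ and $\bz\vee\bz'\in\cM(\bp\vee\bq)$.
\end{lem}

\begin{proof}
The map $\bu$ preserves $\wedge$ and $\vee$, so
\begin{multline*}
F(\bu(\bp\wedge\bq),\bz\wedge\bz')+F(\bu(\bp\vee\bq),\bz\vee\bz')\\
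\le V(\bp)+V(\bq)=V(\bp\wedge\bq)+V(\bp\vee\bq).
\end{multline*}
Each term on the left is at least the corresponding term on the right.
Hence both are equal to those terms.
\end{proof}

It follows that $\cM(\bp)$ has a least element $\underline\bz(\bp)$ and a
greatest element $\overline\bz(\bp)$, and that both are nondecreasing in
$\bp$. For an auxiliary variable $z_i$ let
\[
\cW=\{\bp:\underline z_i(\bp)=1\},\qquad\cB=\{\bp:\overline z_i(\bp)=0\}
\]
be the sets on which it is forced to be $1$ and $0$ respectively. They are
disjoint, $\cW$ is closed upwards and $\cB$ is closed downwards. By
Lemma~\ref{l:tight}, every tight pair satisfies
\begin{equation}\label{e:rule}
\begin{aligned}
\bp\vee\bq\in\cW\ &\Longrightarrow\ \bp\in\cW\ \text{ or }\ \bq\in\cW,\\
\bp\wedge\bq\in\cB\ &\Longrightarrow\ \bp\in\cB\ \text{ or }\ \bq\in\cB.
\end{aligned}
\end{equation}

\subsection{Elimination of auxiliary variables}

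Let $r\ge1$ and $k\ge4$. The energy $U$ will depend on $\bj\in\NN_k^{2r}$,
$b\in\NN_3$ and $w\in\NN_4$. Write $t=|\bj|-rk$, so that $|t|\le rk$. Let
$\gamma_0(t)=\min(t,0)$ and $\gamma_1(t)=\min(t+1,0)$, and define functions
$\varphi_{b,w}(t)$ by the table
\[
\begin{array}{c|cccc}
\varphi_{b,w}&b=0&b=1&b=2&b=3\\\hline
w=4&t&t&t+1&0\\
w=3&t&t&\gamma_1&0\\
w=2&t&\gamma_0&\gamma_1&0\\
w=1&t&\gamma_0&0&0\\
w=0&t&0&0&0
\end{array}
\]
Its mixed differences
$\psi_{b,w}=\varphi_{b,w}+\varphi_{b-1,w-1}-\varphi_{b-1,w}-\varphi_{b,w-1}$
are
\[
\begin{array}{c|ccc}
\psi_{b,w}&b=1&b=2&b=3\\\hline
w=4&0&\max(t+1,0)&\min(-t-1,0)\\
w=3&\max(t,0)&\min(-t,0)&0\\
w=2&0&\min(t+1,0)&\max(-t-1,0)\\
w=1&\min(t,0)&\max(-t,0)&0
\end{array}
\]
Only the entries with $(b,w)$ in $\Sigma=\{(1,3),(2,1),(2,4),(3,2)\}$ can be
positive. Let $\sigma(b,w)$ be the number of points of $\Sigma$ that are
coordinatewise at most $(b,w)$, and put
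\[
U(\bj,b,w)=\varphi_{b,w}(t)-wt-(rk+1)\,\sigma(b,w).
\]
This construction contains the example of \cite{ZCJ}. Up to linear terms,
that example is the restriction of $U$ to $b,w\in\{0,1\}$ and to a unit
square of points $\bj$ on which $t$ runs from $-1$ to $1$.

\begin{lem}\label{l:sub}
The function $U$ is submodular.
\end{lem}

\begin{proof}
The mixed differences in $j_\mu,j_\nu$ are nonpositive because all
$\varphi_{b,w}$ are concave. The increments $\varphi(t)-\varphi(t-1)$ of
the functions $t,\gamma_0,\gamma_1,0$ are $1,[t\le0],[t\le-1],0$. They do
not increase along any row of the table, which settles the pairs $j_\mu,b$.
They change by at most $1$ from one row to the next, and the term $-wt$
contributes $-1$, which settles the pairs $j_\mu,w$. Finally, the mixed
difference in $b,w$ is $\psi_{b,w}(t)-(rk+1)[(b,w)\in\Sigma]\le0$.
\end{proof}

We shall eliminate the auxiliary variables on the box
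\[
\cL=\{(\bj,b,w):\ 1\le j_\mu\le k-1\text{ for all }\mu,\ \ b\in\{1,2\},\ \ w=2\}.
\]

\begin{lem}\label{l:half}
Let $\cW,\cB$ belong to an auxiliary variable of a representation of $U$.
If both sets meet $\cL$, then $\cW\cap\cL$ is given by a single inequality
$j_\mu\ge l$ or $b\ge2$.
\end{lem}

\begin{proof}
Let $\cW_{b,w}=\{\bj:(\bj,b,w)\in\cW\}$. Call this set \emph{simple} if each
of its minimal elements has at most one nonzero coordinate, that is, if it
is a union of sets $\{j_\mu\ge l\}$ with $0\le l\le k$.

Suppose that a minimal element $\bj$ of $\cW_{b,w}$ has $j_\mu,j_\nu>0$ for
some $\mu\ne\nu$. By (\ref{e:rule}) the pair $(\bj-\be_\mu,b,w)$,
$(\bj-\be_\nu,b,w)$ is not tight, so $\varphi_{b,w}$ has a break point at
$t-1$. Hence $\cW_{b,w}$ is simple whenever $\varphi_{b,w}$ is affine.
Otherwise such a $\bj$ has $t=1$ if $\varphi_{b,w}=\gamma_0$, and $t=0$ if
$\varphi_{b,w}=\gamma_1$.

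Now take $(b,w)=(1,1),(1,2),(2,2)$ in this order, and suppose that such a
$\bj$ exists. Since
\[
\psi_{1,1}(1)=\psi_{1,2}(1)=\psi_{2,2}(0)=0,
\]
the pair $(\bj,b-1,w)$, $(\bj,b,w-1)$ is tight. By (\ref{e:rule}), $\bj$
lies in $\cW_{b-1,w}$ or in $\cW_{b,w-1}$. These are subsets of
$\cW_{b,w}$, so $\bj$ is minimal there too. But both sets are already known
to be simple, a contradiction. Thus $\cW_{1,2}$ and $\cW_{2,2}$ are simple.

Define $\cB_{b,w}$ in the same way, and call it simple if each of its
maximal elements has at most one coordinate less than $k$. A maximal element
with two such coordinates requires a break point of $\varphi_{b,w}$ at
$t+1$. It therefore has $t=-1$ for $\gamma_0$ and $t=-2$ for $\gamma_1$.
Take $(b,w)=(2,3),(2,2),(1,2)$ in this order. Since
\[
\psi_{3,4}(-2)=\psi_{3,3}(-2)=\psi_{2,3}(-1)=0,
\]
the pair $(\bj,b+1,w)$, $(\bj,b,w+1)$ would be tight for such an element
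$\bj$. Then $\bj$ would be maximal in one of the simple sets $\cB_{b+1,w}$,
$\cB_{b,w+1}$. Thus $\cB_{2,2}$ and $\cB_{1,2}$ are simple.

Next we compare the layers $b=1$ and $b=2$. Up to a constant,
$U(\bj,2,2)-U(\bj,1,2)$ equals $\gamma_1(t)-\gamma_0(t)=[t\le-1]$. Let
$l\be_\mu$ be a minimal element of $\cW_{2,2}$. If $l=0$, the whole layer
$b=2$ of $\cL$ lies in $\cW$. If $l=k$, the set $\{j_\mu\ge l\}$ misses
$\cL$. If $0<l<k$, then $t\le-1$ at $l\be_\mu$, so the pair
$((l-1)\be_\mu,2,2)$, $(l\be_\mu,1,2)$ is tight, and (\ref{e:rule}) gives
$l\be_\mu\in\cW_{1,2}$. Consequently $\cW\cap\cL$ is a union of subsets of
$\cL$ of the form $\{j_\mu\ge l\}$ or $\{b\ge2\}$.

Similarly, let $k\mathbf1-l\be_\mu$ be a maximal element of $\cB_{1,2}$. The
case $l=0$ gives the layer $b=1$, and the case $l=k$ gives no point of
$\cL$. If $0<l<k$, then $t\ge1$ at this element, the pair
$(k\mathbf1-(l-1)\be_\mu,1,2)$, $(k\mathbf1-l\be_\mu,2,2)$ is tight, and the
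element lies in $\cB_{2,2}$. So $\cB\cap\cL$ is a union of subsets of $\cL$
of the form $\{j_\mu\le l\}$ or $\{b\le1\}$.

Discard the empty sets from both unions. Each union still has a member.
Nonempty subsets of a box that constrain different coordinates intersect,
while $\cW$ and $\cB$ are disjoint. Hence all members of both unions
constrain the same coordinate, and the lemma follows.
\end{proof}

The lemma treats one auxiliary variable at a time. It remains to choose
values for all of them that are optimal together.

\begin{thm}\label{t:aux}
$d^*(U)\ge d(T_{r,k-2})\ge\frac1{11}\,r\lfloor\log(k-2)\rfloor$.
\end{thm}

\begin{proof}
Let $F$ be a representation of $U$, and let $\bp_0,\bp_1$ be the least and
the greatest points of $\cL$. For $\bp\in\cL$ put
\[
\bz^*(\bp)=\big(\underline\bz(\bp)\vee\overline\bz(\bp_0)\big)
\wedge\underline\bz(\bp_1).
\]
Since $\bp_0\le\bp\le\bp_1$, two applications of Lemma~\ref{l:tight} show
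that $\bz^*(\bp)\in\cM(\bp)$.

Consider one coordinate $z^*_i$ and its sets $\cW,\cB$. If $\bp_1\notin\cW$,
then $z^*_i=0$ on $\cL$. If $\bp_1\in\cW$ and $\bp_0\notin\cB$, then
$z^*_i=1$ on $\cL$. In the remaining case $z^*_i(\bp)=[\bp\in\cW]$ and both
sets meet $\cL$. By Lemma~\ref{l:half}, $z^*_i(\bp)$ is then one fixed
coordinate of $\bu(\bp)$.

Replace every auxiliary variable of $F$ by the corresponding constant or
Boolean variable, and then fix the Boolean variables that are constant on
$\bu(\cL)$. We obtain a representation of the restriction of $U$ to $\cL$.
It has no auxiliary variables, and its degree is at most $\deg F$. On $\cL$
the function $U$ differs from
\[
\min\big(|\bj|+b-1,\ rk\big)=T_{r,k-2}(\bj-\mathbf1,\ b-1)+2r
\]
by an affine function of $(\bj,b)$. Subtracting that function changes only
the constant and linear terms of a polynomial which is not linear. Hence
$\deg F\ge d(T_{r,k-2})$, and Theorem~\ref{t:hinge} completes the proof.
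\end{proof}

For $m\ge4$ take $r=\lfloor(m-2)/2\rfloor$. The function
$U(\bj,\min(b,3),\min(w,4))$, with one idle variable added when $m$ is odd,
is submodular on $\NN_k^m$ and has $U$ as a restriction. Together with
Theorem~\ref{t:up} this proves (\ref{e:main2}).

A sum of functions of at most $d$ Boolean variables each has degree at most
$d$. So Boolean submodular terms of any fixed arity cannot express, in the
ordered encoding, all submodular functions of four integer variables,
however many auxiliary variables are used. We have not determined the best
constants in (\ref{e:main1}) and (\ref{e:main2}), and the case $m=3$ with
auxiliary variables is not treated here.

\end{document}
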